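# Weakly rigid formations: Short proofs of local convergence, and of almost global convergence for three separated agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the three-agent convergence theorem of Kwon and Ahn for the gradient flow law with distance and angle constraints. As in their work, the desired planar triangle is minimally infinitesimally weakly rigid, and the inter-agent distances are assumed to stay bounded away from zero. We prove exponential convergence from every non-collinear initial formation, unless the constraints are two distances and an angle not enclosed by them. The proof uses no linearization: it bounds the size and the area of the triangle by the dissipated energy. In the excepted case the original statement is false, and we prove it outside a set of initial formations of measure zero. We also show that the separation assumption cannot be removed, and we give a short proof of local exponential convergence to infinitesimally weakly rigid $n$-agent formations.

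## I. Introduction

Gradient laws based on rigidity are a standard tool in distributed formation control [2], [3]. Weak rigidity allows a shape to be specified by angles as well as distances. It was introduced by Park et al. (2017) [4], and was developed with inner products by Jing et al. (2018) [5] and with cosines by Kwon et al. (2018) [6]. For the cosine version, Kwon and Ahn [1] established local exponential convergence of $n$ agents. Their main result [1, Theorem 5] asserts almost global exponential convergence of three planar agents, under a standing assumption that keeps the agents apart.

The proof in [1] has several stages. It linearizes the system at the incorrect equilibria, puts the Jacobian in block form, and finds a negative eigenvalue through a long comparison with the desired formation. It then appeals to the theory of rank-preserving flows of Sun et al. (2015) [9].

A more elementary tool is the scalar linear equation satisfied by the signed area of the triangle. It was used for distance constraints by Cao et al. (2007) [7]; see Dörfler and Francis (2010) [8] for a discussion and an alternative. The work closest to ours is [6], which combines the area equation with a linearization for two distances and their enclosed angle. Recent work obtains global convergence on trees by changing the control law [10], whereas we keep the law of [1].

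This paper makes three contributions.

First, we prove the three-agent theorem, under the separation assumption of [1], for every minimal constraint set except two distances and a non-enclosed angle (Theorem 2). The area equation is borrowed from the works above. The simplification comes from two observations:

- At a collinear equilibrium each angle error separately makes the area grow, and if any angle is constrained then all distance errors vanish.
- A quantity that grows no faster than the energy is dissipated must stay bounded.

Second, we treat the excepted case. There the statement of [1] fails (Example 2), but it holds for almost every initial formation (Theorem 3). We also show that it fails without separation (Example 1).

Third, we derive both local theorems of [1] from one standard gradient inequality (Theorem 1).

Section II sets up the system, and Section III treats local convergence. Section IV contains the main proof, Section V gives the two examples, and Section VI concludes. The proof of Theorem 2 needs only Section II and Sections IV-A and IV-B, and it uses no cited result.

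## II. Preliminary

Consider $n\ge3$ agents with positions $p_i\in\mathbb R^d$, $d\in\{2,3\}$. Write $p=[p_1^\top,\dots,p_n^\top]^\top$, $z_{ij}=p_i-p_j$ and $r_{ij}=\|z_{ij}\|$. A framework $(\mathcal G,\mathcal A,p)$ has a set $\mathcal E$ of constrained edges and a set $\mathcal A$ of constrained angles. The function $F(p)$ lists the squared lengths of these edges and the cosines of these angles. It is analytic on the open set $\chi$ where the cosines are defined, and its Jacobian $R(p)$ is the *weak rigidity matrix*.

The *trivial motions* are the infinitesimal translations and rotations, together with scalings when $\mathcal E=\emptyset$. A framework is *generalized infinitesimally weakly rigid* (GIWR) if the null space of $R(p)$ consists of trivial motions. It is *minimally GIWR* if, in addition, the rows of $R(p)$ are independent.

Fix a desired configuration $p^*$, and put $e=F(p)-F(p^*)$ and $V=\frac12\|e\|^2$. The control law is

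$$\dot p=-\nabla V(p)=-R(p)^\top e. \tag{1}$$

The set of desired equilibria is $\mathcal P^*=\{p:e=0\}$, and all other equilibria are called *incorrect*. A solution *converges exponentially* to $p_\infty$ if $\|p(t)-p_\infty\|\le C\exp(-\lambda t)$, where $C,\lambda>0$ may depend on the solution.

Consider a solution on an interval $[0,T)$. Since $\dot V=-\|\dot p\|^2$,

$$\int_0^T\|\dot p\|^2\,dt\le V(p(0)). \tag{2}$$

**Lemma 1.** *Let $\Phi$ be a $C^1$ function on $[0,T)$, and let $C\ge0$. If $\dot\Phi\le C\|\dot p\|^2$ whenever $\Phi>M$, then $\Phi\le\max\{M,\Phi(0)\}+CV(p(0))$.*

*Proof.* If $\Phi(t)>M$, integrate up to $t$ from the last earlier time at which $\Phi\le M$, or from $0$ if there is none. Then apply (2). ∎

The next lemma is the classical length estimate of Łojasiewicz [11].

**Lemma 2.** *Suppose that $\|\nabla V\|\ge\kappa\|e\|$ along the solution, with $\kappa>0$. Then*

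$$\int_t^T\|\dot p\|\,ds\le\kappa^{-1}\|e(0)\|\exp(-\kappa^2t).$$

*If $T=\infty$ and the solution stays in a compact subset of $\chi$, it converges exponentially to a point of $\mathcal P^*$.*

*Proof.* If $e$ vanishes at some time, the solution is constant. Otherwise

$$\frac{d}{dt}\|e\|=-\frac{\|\dot p\|^2}{\|e\|}\le-\kappa\|\dot p\|\le-\kappa^2\|e\|.$$

Hence $\|e(t)\|\le\|e(0)\|\exp(-\kappa^2t)$, and the length of the path after time $t$ is at most $\|e(t)\|/\kappa$. ∎

## III. Local convergence of $n$-agent formations in $\mathbb R^d$

The following result covers both [1, Theorem 2] and [1, Theorem 3]. Its proof is the usual passage from a nondegenerate manifold of minima to a gradient inequality; see Rebjock and Boumal [12].

**Theorem 1.** *Let $(\mathcal G,\mathcal A,p^*)$ be GIWR, minimally or not. Every solution of (1) that starts close enough to $p^*$ converges exponentially to a configuration congruent to $p^*$, or similar to $p^*$ when $\mathcal E=\emptyset$.*

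*Proof.* Let $\mathcal M$ be the orbit of $p^*$ under translations and rotations, and also positive scalings when $\mathcal E=\emptyset$. These maps preserve $F$. So at each $q\in\mathcal M$ we have $e(q)=0$, and the null space of $R(q)$ is the space of trivial motions, whose dimension does not depend on $q$.

The orbit is closed near $p^*$. Thus each $p$ near $p^*$ has a nearest point $q\in\mathcal M$, and $v=p-q$ is orthogonal to the trivial motions at $q$. Therefore $\|R(q)v\|\ge2\mu\|v\|$, with $\mu>0$ independent of $p$. By Taylor's formula,

$$e(p)=R(q)v+O(\|v\|^2),\qquad R(p)v=e(p)+O(\|v\|^2).$$

On a small closed ball about $p^*$ it follows that $\|e\|\ge\mu\|v\|$ and

$$v^\top\nabla V=e^\top R(p)v\ge\tfrac12\|e\|^2\ge\tfrac\mu2\|v\|\|e\|.$$

Hence $\|\nabla V\|\ge\frac\mu2\|e\|$ on this ball. By Lemma 2, a solution starting close enough to $p^*$ has too short a path to leave the ball, and it converges exponentially. At the limit $e=0$, so $v=0$ and the limit lies in $\mathcal M$. ∎

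## IV. Almost global convergence of 3-agent formations in $\mathbb R^2$

Throughout this section $n=3$, $d=2$, and $(\mathcal G,\mathcal A,p^*)$ is minimally GIWR. Then $R(p^*)$ has three rows if $\mathcal E\neq\emptyset$ and two rows otherwise. The constraints are therefore of one of five types:

- (a) three distances;
- (b) two distances and the angle they enclose;
- (c) one distance and any two angles;
- (d) two angles;
- (e) two distances and an angle they do not enclose.

Types (b), (c) and (d) are the ones illustrated in [1].

A GIWR triangle is not collinear. Indeed, moving one of three collinear agents perpendicularly to their line changes no squared distance to first order, and hence no constraint, yet this motion is not trivial. In particular $p^*$ is not collinear. The hypothesis of [1, Theorem 5], that $p(0)$ is minimally GIWR and not an incorrect equilibrium, also implies that $p(0)$ is not collinear. We use only this consequence.

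Let $\theta_k$ be the angle at agent $k$. Write $e_{ij}=r_{ij}^2-r_{ij}^{*2}$ and $e_k=\cos\theta_k-\cos\theta_k^*$ for constrained quantities, and set $e_{ij}=0$ and $e_k=0$ for the others. Let $[0,T)$ be the maximal interval of existence of the solution.

**Assumption 1.** There is $\zeta>0$ such that $r_{ij}(t)\ge\zeta$ for all $i\ne j$ and all $t\in[0,T)$.

This is the separation that [1] assumes through its Assumption 2 and Lemma 6(v). We assume the conclusion of that lemma directly, because the sufficient condition offered there is ruled out by the triangle inequality.

### A. Analysis of the collinear equilibria

Let $D=\det[z_{21}\ \ z_{31}]$ be twice the signed area of the triangle.

**Lemma 3.** *Along (1) we have $\dot D=\sigma D$, where*

$$\sigma=-4\sum_{(i,j)\in\mathcal E}e_{ij}+2\sum_{\theta_k\text{ constrained}}e_k\left[\Big(\frac1{r_{ki}^2}+\frac1{r_{kj}^2}\Big)\cos\theta_k-\frac1{r_{ki}r_{kj}}\right]. \tag{3}$$

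*In the second sum, $i$ and $j$ are the two agents other than $k$. In particular, a non-collinear formation stays non-collinear on $[0,T)$.*

*Proof.* Put $x_{ij}=r_{ij}^2$. The law of cosines,

$$\cos\theta_k=\frac{x_{ki}+x_{kj}-x_{ij}}{2\sqrt{x_{ki}x_{kj}}},$$

expresses $V$ as a function $W(x_{12},x_{13},x_{23})$. With $W_{ij}=\partial W/\partial x_{ij}$, the law (1) reads $\dot p_i=-2\sum_{j\ne i}W_{ij}z_{ij}$.

The function $D$ is affine in $p_i$ and vanishes at $p_i=p_j$, so $(\partial D/\partial p_i)z_{ij}=D$. Therefore

$$\dot D=-4(W_{12}+W_{13}+W_{23})D.$$

The sum in parentheses is the derivative of $W$ in the direction $(1,1,1)$. In that direction $x_{ij}$ has derivative $1$, and $\cos\theta_k$ has derivative $-\frac12$ times the bracket in (3). ∎

**Lemma 4.** *At every collinear equilibrium with distinct agents, $\sigma>0$.*

*Proof.* Here $\cos\theta_k=\pm1$, while $|\cos\theta_k^*|<1$. For a constrained angle, both $e_k$ and the bracket in (3) therefore have the sign of $\cos\theta_k$. So every angle term in (3) is positive.

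Each cosine is at an extremum, so its gradient vanishes and the distance forces balance among themselves. With agent 2 in the middle, the equations $\dot p_1=\dot p_3=0$ give

$$e_{12}r_{12}=e_{23}r_{23}=-e_{13}r_{13}=:f.$$

If some edge is unconstrained, then $f=0$ and all distance errors vanish. Some angle is then constrained, so $\sigma>0$.

If all three edges are constrained, then $f<0$, since $f\ge0$ would give $r_{12}^*+r_{23}^*\le r_{12}+r_{23}=r_{13}\le r_{13}^*$. Hence $\sigma=-4f\,(r_{12}^{-1}+r_{23}^{-1}-r_{13}^{-1})>0$. ∎

The last case, with three distances, is known; compare [8, Lemma 4.3].

### B. Exponential convergence

**Lemma 5.** *Every solution of (1) with non-collinear $p(0)$ is bounded.*

*Proof.* Since $V$ is invariant under translations, the centroid is constant, and we place it at the origin. Since $V$ does not increase, every constrained length stays below some constant $\rho$. This settles the types with at least two edges. For type (d), invariance under scalings gives $p^\top\nabla V=0$, so $\|p\|$ is constant.

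For type (c), let the edge be $(1,2)$. It suffices to bound $\|p_3\|$. Because $3p_3=z_{31}+z_{32}$ and $r_{12}\le\rho$, whenever $\|p_3\|$ is large enough we have

$$r_{13}\ge\rho,\qquad r_{23}\le2r_{13},\qquad\theta_3\le\theta_3^*/2.$$

Consider such an instant. If $\theta_3$ is constrained, then $e_3\ge\delta$ for some $\delta>0$ depending only on $p^*$. Otherwise $\theta_1$ and $\theta_2$ are constrained, and one of them exceeds its desired value by at least $\theta_3^*/4$. After exchanging the labels 1 and 2 if necessary, we may thus assume that $\theta_1$ is constrained and that the other constrained angle satisfies $e_3\ge\delta$ or $e_2\le-\delta$.

Let $u=z_{31}/r_{13}$ and $s=\sin\theta_3$, and write $\dot p_3=\alpha u+\beta u^\perp$. Moving agent 3 along $u$ preserves $r_{12}$ and $\theta_1$. It increases $\theta_2$ and decreases $\theta_3$, both at the rate $s/r_{23}$. Since $\sin\theta_2=sr_{13}/r_{12}\ge s$,

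$$\alpha=\frac{s}{r_{23}}(e_2\sin\theta_2-e_3s)\le-\frac{\delta s^2}{r_{23}}.$$

Invariance of $V$ under rotations about $p_1$ gives $\det[z_{31}\ \ \dot p_3]+\det[z_{21}\ \ \dot p_2]=0$, so $r_{13}|\beta|\le\rho\|\dot p\|$. Consequently,

$$3p_3^\top\dot p_3\le(r_{13}+r_{23}\cos\theta_3)\alpha+r_{23}s|\beta|\le-\frac\delta2s^2+2\rho s\|\dot p\|\le\frac{2\rho^2}\delta\|\dot p\|^2.$$

Now apply Lemma 1 to $\Phi=\|p_3\|^2$. ∎

**Lemma 6.** *If $p(0)$ is not collinear and Assumption 1 holds, then $T=\infty$ and the solution stays in a compact set of non-collinear configurations.*

*Proof.* By Lemma 5 and Assumption 1, the solution stays in a compact set $K$ on which the agents are distinct. Hence $T=\infty$.

By Lemma 4 and compactness, there is $\varepsilon>0$ such that $\sigma>0$ at all points of $K$ with $|D|\le\varepsilon$ and $\|\nabla V\|\le\varepsilon$. Put $C=\varepsilon^{-2}\max_K|\sigma|$. Whenever $|D|<\varepsilon$, we then have

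$$\frac{d}{dt}\big(-\log|D|\big)=-\sigma\le C\|\dot p\|^2,$$

whether $\|\dot p\|\le\varepsilon$ or not. Lemma 1 gives

$$|D(t)|\ge\min\{\varepsilon,|D(0)|\}\exp\big(-CV(p(0))\big)>0.\qquad∎$$

We can now prove the main result.

**Theorem 2.** *Let $(\mathcal G,\mathcal A,p^*)$ be a minimally GIWR triangle in $\mathbb R^2$ of type (a), (b), (c) or (d). If $p(0)$ is not collinear and Assumption 1 holds, then the solution of (1) converges exponentially to a point of $\mathcal P^*$.*

*Proof.* For these types the laws of sines and cosines construct a triangle smoothly from its constraint values, with one side held fixed in type (d). Thus $F$ has a smooth local right inverse through every non-collinear $p$, and $R(p)$ has full row rank there. On the compact set of Lemma 6 we therefore have $\|\nabla V\|=\|R^\top e\|\ge\kappa\|e\|$ for some $\kappa>0$. Lemma 2 completes the proof. ∎

**Remark 1.** Assumption 1 is also necessary for the conclusion. By Lemma 3, a non-collinear solution has distinct agents at all times. If it converges to a point of $\mathcal P^*$, the agents are distinct in the limit as well.

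**Remark 2.** Comparison with earlier proofs: Lemmas 3 and 4 replace the Jacobian and eigenvalue computations of [1, Lemma 9 and Theorem 4]. Lemma 6 replaces the rank-preserving flow and the appeal to [9]. Lemma 5 supplies a step that is absent from [1]: for type (c), a bound on $V$ does not bound the size of the triangle. Unlike [6], the argument needs no linearization and treats types (a)–(d) together.

### C. Two distances and a non-enclosed angle

For type (e), Example 2 below shows that the conclusion of Theorem 2 can fail. To prove what remains true, we use two classical facts.

- **(F1)** A solution of an analytic gradient flow that stays in a compact subset of its domain converges to an equilibrium [11].
- **(F2)** Suppose that the linearization of a smooth vector field at an equilibrium has an eigenvalue with positive real part. Then the equilibrium has an open neighborhood $N$ such that the points whose forward solutions stay in $N$ lie in a $C^1$ submanifold of positive codimension. This is the center-stable manifold theorem [13, Theorem III.7], applied to the time-one map.

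Their use to exclude saddles is standard; see, for example, [14].

**Theorem 3.** *Let $(\mathcal G,\mathcal A,p^*)$ be a minimally GIWR triangle in $\mathbb R^2$ of type (e). For all $p(0)$ outside a set of Lebesgue measure zero, the solution of (1) converges exponentially to a point of $\mathcal P^*$ provided that it satisfies Assumption 1.*

*Proof.* Let $r_{12}$, $r_{13}$ and $\theta_2$ be constrained. The quantities

$$x=r_{12}^2,\qquad\gamma=\cos\theta_2,\qquad h=r_{23}-r_{12}\gamma=r_{13}\cos\theta_3$$

are smooth coordinates for non-collinear triangles up to congruence. In them, $y:=r_{13}^2=h^2+x(1-\gamma^2)$ and

$$V=\tfrac12\left[(x-x^*)^2+(\gamma-\gamma^*)^2+(y-y^*)^2\right]. \tag{4}$$

The matrix $R$ has full row rank exactly when $h\ne0$. So $h^*\neq0$, and every non-collinear point of $\mathcal P^*$ is GIWR, because $h^2=h^{*2}$ there.

At a non-collinear incorrect equilibrium we must have $h=0$, and hence $\gamma>0$. With $\nu=y-y^*$, the other two equilibrium equations are

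$$x^*=x+\nu(1-\gamma^2),\qquad\gamma^*=\gamma(1-2x\nu). \tag{5}$$

Here $\nu\ne0$, since $e\ne0$. Suppose that $\nu>0$. Then $y^*<y<x<x^*$, so $\theta_2^*$ is acute and $0<\gamma^*<\gamma$. This gives the contradiction

$$y^*\ge x^*(1-\gamma^{*2})>x(1-\gamma^2)=y>y^*.$$

Thus $\partial^2V/\partial h^2=2\nu<0$, and (F2) applies at this equilibrium.

Cover all such equilibria by countably many neighborhoods from (F2). A solution converging to one of them lies, at some integer time, in one of countably many null sets. Flow maps are local diffeomorphisms, so the corresponding initial points form a null set. The collinear configurations also form a null set.

Every other solution that satisfies Assumption 1 converges to a non-collinear point of $\mathcal P^*$, by Lemma 6 and (F1). Theorem 1, applied at that point, makes the convergence exponential. ∎

## V. Examples

The two examples show that neither restriction in Theorem 2 can be deleted.

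**Example 1 (collision in finite time).** Consider type (b) with $b=r_{13}$, $c=r_{12}$ and $\theta=\theta_1$ constrained, and let $p^*$ be equilateral with unit sides. The gradients with respect to $p$ satisfy

$$\|\nabla b\|^2=2,\quad\nabla b^\top\nabla c=\cos\theta,\quad\nabla b^\top\nabla\theta=-\frac{\sin\theta}c,\quad\nabla c^\top\nabla\theta=-\frac{\sin\theta}b,\quad\|\nabla\theta\|^2\ge\frac1{b^2}.$$

Hence (1) gives

$$\dot b=-4e_{13}b-2e_{12}c\cos\theta-\frac{e_1\sin^2\theta}c,\qquad\dot e_1=-\sin^2\theta\left(e_1\|\nabla\theta\|^2+\frac{2e_{13}b}c+\frac{2e_{12}c}b\right).$$

Start from $b=\varepsilon$, $c=2$ and $\theta=\pi/3$, with $\varepsilon$ small. This formation is minimally GIWR and has $V\le5$. By (2) and the Cauchy–Schwarz inequality, $\|p(t)-p(0)\|\le\sqrt{5\varepsilon}$ for $t\le\varepsilon$, as long as the solution exists. On that interval $b=O(\sqrt\varepsilon)$ and $c=2+O(\sqrt\varepsilon)$.

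At $|e_1|=1/4$, the first term in the parentheses has magnitude at least $1/(4b^2)$, which dominates the other two. So $|e_1|<1/4$ persists, and therefore $\cos\theta>1/4$. It follows that

$$\dot b\le-3+\tfrac18+O(\sqrt\varepsilon)\le-2.$$

Agents 1 and 3 thus collide by time $\varepsilon/2$. The same estimates apply to all nearby initial formations, so without Assumption 1 convergence fails on an open set.

**Example 2 (a non-collinear saddle).** Consider type (e), in the notation of Theorem 3, with $x^*=13/16$, $\gamma^*=3/4$ and $y^*=1$. These values are realized by a minimally GIWR triangle with $h^{*2}=165/256$.

The right triangle $(x,\gamma,h)=(1,\frac12,0)$ satisfies (5) with $\nu=-1/4$. It is therefore a non-collinear incorrect equilibrium, contrary to [1, Lemma 8]. The Hessian of (4) at this point is

$$\begin{bmatrix}25/16&-1/2&0\\-1/2&5/2&0\\0&0&-1/2\end{bmatrix}.$$

In the coordinates $\xi=(x,\gamma,h)$ the flow is $\dot\xi=-\Gamma(\xi)\nabla_\xi V$, where $\Gamma$ is the positive definite Gram matrix of the gradients of $x,\gamma,h$ with respect to $p$. So the equilibrium is hyperbolic and has a two-dimensional local stable manifold.

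This manifold is not contained in the plane $h=0$. To see this, note that $V_h=0$ on the plane, so that $\dot h=-\Gamma_{hx}V_x-\Gamma_{h\gamma}V_\gamma$ there. Moreover $\Gamma_{hx}\ne0$, because moving agents 1 and 2 apart along their line increases $\theta_3$ at a positive rate. The upper block of the Hessian is invertible, so the plane contains points arbitrarily near the equilibrium with $V_\gamma=0$ and $V_x\ne0$. At these points the flow crosses the plane.

Choose $p(0)$ on the local stable manifold with $h\neq0$. It is minimally GIWR and is not an equilibrium, and its solution satisfies Assumption 1. Nevertheless $e(t)$ tends to a nonzero limit. Hence [1, Theorem 5], read as including type (e), is false, and the exceptional set in Theorem 3 is needed.

## VI. Conclusion

This paper reproved the convergence theorems of [1] for the gradient flow law with distance and angle constraints. Local convergence to a GIWR formation followed from one gradient inequality. For a minimally GIWR triangle whose agents stay uniformly apart, the dissipated energy bounds the size from above and the area from below. These bounds give exponential convergence from every non-collinear initial formation for types (a)–(d), and from almost every one for type (e). The examples show that the separation assumption and the exceptional set for type (e) are both needed.

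## References

[1] S.-H. Kwon and H.-S. Ahn, "Generalized weak rigidity: Theory, and local and global convergence of formations," *Systems & Control Letters*, vol. 146, 104800, 2020. Statements and their numbers are cited from the preprint arXiv:1809.02562.

[2] K.-K. Oh, M.-C. Park, and H.-S. Ahn, "A survey of multi-agent formation control," *Automatica*, vol. 53, pp. 424–440, 2015.

[3] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *International Journal of Control*, vol. 82, no. 3, pp. 423–439, 2009.

[4] M.-C. Park, H.-K. Kim, and H.-S. Ahn, "Rigidity of distance-based formations with additional subtended-angle constraints," in *Proc. International Conference on Control, Automation and Systems*, 2017.

[5] G. Jing, G. Zhang, H. W. J. Lee, and L. Wang, "Weak rigidity theory and its application to multi-agent formation stabilization," arXiv:1804.02795, 2018.

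[6] S.-H. Kwon, M. H. Trinh, K.-H. Oh, S. Zhao, and H.-S. Ahn, "Infinitesimal weak rigidity, formation control of three agents, and extension to 3-dimensional space," arXiv:1803.09545, 2018.

[7] M. Cao, A. S. Morse, C. Yu, B. D. O. Anderson, and S. Dasgupta, "Controlling a triangular formation of mobile autonomous agents," in *Proc. IEEE Conference on Decision and Control*, 2007, pp. 3603–3608.

[8] F. Dörfler and B. Francis, "Geometric analysis of the formation problem for autonomous robots," arXiv:1001.4494, 2010.

[9] Z. Sun, U. Helmke, and B. D. O. Anderson, "Rigid formation shape control in general dimensions: An invariance principle and open problems," in *Proc. IEEE Conference on Decision and Control*, 2015.

[10] J. Bautista Villar, J. Zhao, N. Ryzhov Rando, and H. García de Marina, "Planar formation control on trees is convex in lifted coordinates," arXiv:2612.21932, 2026.

[11] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," in *Seminari di Geometria 1982–1983*, Università di Bologna, 1984, pp. 115–117.

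[12] Q. Rebjock and N. Boumal, "Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions," arXiv:2303.00096, 2023.

[13] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[14] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. Conference on Learning Theory*, 2016.
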